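\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\av}[1]{\langle #1\rangle_R}

\begin{document}
\title{The critical dimension for Nash equilibria in the hierarchical control of fourth order parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the game of the two followers in the Stackelberg--Nash control of a clamped fourth order parabolic equation with a nonlinearity $F(u,\nabla u)$ of class $W^{2,\infty}$. For square integrable initial data and leaders, bounded targets and large control costs, a theorem of You and Li identifies Nash quasi-equilibria with Nash equilibria in dimensions $n\le 20$. We show that the number $20$ is optimal, and that beyond it equilibria may not exist at all. Let $n\ge21$, let the lower order linear terms vanish, and let $F$ be any nonconstant $W^{2,\infty}$ function of $\partial_{x_1}u$. Suppose that both followers, but not the leader, act on a ball centered at the origin, of which the first observes the half $x_n>0$ and the second observes the other half or the whole. Then, for a dense $G_\delta$ set of initial data in $L^2$, there is not even a local Nash equilibrium, whatever the leader, the bounded targets and the positive weights. For $n\le20$ and large control costs, we prove that there is exactly one equilibrium, in any geometry. More generally, we find in every dimension the least Lebesgue exponents $p\ge2$ for the initial datum, the leader and the targets that guarantee an equilibrium for large control costs.
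\end{abstract}

\section{Introduction}

When several agents act on one evolution system, each with an aim of its own, there is no single cost to minimize, and the optimal control has to be replaced by an equilibrium. Hierarchical control combines two notions of game theory for this purpose. Following von Stackelberg \cite{St}, one control, the leader, is announced first. The other controls, the followers, answer with an equilibrium in the sense of Nash \cite{Na}. The leader anticipates this answer and tries to reach a prescribed final state. The scheme presupposes that the followers have an equilibrium, and this is the point that we examine.

Approximate controllability under such strategies was studied by D\'iaz and Lions \cite{DL}, and exact controllability of heat equations in \cite{AFS,AFGS}. For a semi-linear equation the costs of the followers are not convex. One therefore works with solutions of the first order conditions, called quasi-equilibria, and checks afterwards that they are equilibria. This last step usually restricts the dimension. For the heat equation with a nonlinearity $F(u)$, Araruna, Fern\'andez-Cara and Santos \cite{AFS} require $n\le12$ for data in $L^2$ and $n\le14$ for data in $H^1_0$. With a Hardy potential, the condition in \cite{LY} is $n\le4$. Degenerate and quasi-linear equations are treated in \cite{DKDZ,DLZ}, and stationary games in \cite{FM,QW}. On the negative side, it is known that tracking problems with one controller can have several minimizers \cite{CH,Pi}.

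For fourth order parabolic equations in several dimensions, Carleman estimates were obtained in \cite{GK,Ka}. You and Li \cite{YL} used them to prove Stackelberg--Nash exact controllability, and coupled systems were later considered in \cite{LZ}. In the semi-linear case, \cite[Theorem 4.3]{YL} provides a leader and a quasi-equilibrium in every dimension, while \cite[Theorem 4.4]{YL} states that, for large control costs, quasi-equilibria are equilibria if $2\le n\le20$. The number $20$ comes out of a chain of embeddings and might be taken for a defect of the method. We know of no earlier result showing that this restriction, or any of those quoted above, is necessary.

We work with the system of \cite{YL},
\begin{equation}\label{state}
\begin{cases}
u_t+\Delta^2u+au+B\cdot\nabla u=F(u,\nabla u)+f\chi_{\cO}+v_1\chi_{\cO_1}+v_2\chi_{\cO_2}&\text{in }Q,\\
u=\partial u/\partial\vec n=0&\text{on }\Sigma,\\
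u(\cdot,0)=u_0&\text{in }\Omega.
\end{cases}
\end{equation}
Here $\Omega\subset\R^n$, $n\ge2$, is a bounded domain of class $C^4$, $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. The coefficients $a$, $B$ are bounded and $F\in W^{2,\infty}(\R^{n+1})$. The sets $\cO,\cO_i,\cO_{i,d}\subset\Omega$ are open and nonempty, and we write $Q_\omega=\omega\times(0,T)$. Given $u_0\in L^2(\Omega)$, a leader $f\in L^2(Q_\cO)$, targets $\zeta_{i,d}\in L^2(Q_{\cO_{i,d}})$ and weights $\alpha_i,\mu_i>0$, the follower $i\in\{1,2\}$ chooses $v_i\in\cH_i=L^2(Q_{\cO_i})$ and pays
\begin{equation}\label{cost}
J_i(f;v_1,v_2)=\frac{\alpha_i}2\int_{Q_{\cO_{i,d}}}|u-\zeta_{i,d}|^2+\frac{\mu_i}2\int_{Q_{\cO_i}}|v_i|^2 .
\end{equation}
A pair $v=(v_1,v_2)\in\cH=\cH_1\times\cH_2$ is a \emph{Nash equilibrium} if, for both $i$, the control $v_i$ minimizes $J_i$ over $\cH_i$ when the other control is frozen. It is a \emph{local Nash equilibrium} if each $v_i$ is a local minimizer, and a \emph{Nash quasi-equilibrium} if each $v_i$ is a critical point. These notions depend on the weights only through $\beta_i=\alpha_i/\mu_i$.

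Our counterexamples use two assumptions, in which $\omega_\rho=\{|x|<\rho\}$.
\begin{enumerate}
\item[(H1)] $a=0$, $B=0$ and $F(u,\nabla u)=g(\partial_1u)$, where $g\in W^{2,\infty}(\R)$ is not constant.
\item[(H2)] For some $\rho>0$ we have $\omega_\rho\subset\cO_1\cap\cO_2$ and $\cO_{1,d}\cap\omega_\rho=\omega_\rho\cap\{x_n>0\}$, while $\cO_{2,d}\cap\omega_\rho$ is either $\omega_\rho\cap\{x_n<0\}$ or $\omega_\rho$.
\end{enumerate}
The main result is Theorem \ref{main}. \emph{If $n\ge21$, if \textup{(H1)} and \textup{(H2)} hold and if $\cO\cap\omega_\rho=\emptyset$, then for $u_0$ in a dense $G_\delta$ subset of $L^2(\Omega)$ there is no local Nash equilibrium, for any leader, any bounded targets and any weights.} Quasi-equilibria do exist when the $\beta_i$ are small. Hence \cite[Theorem 4.4]{YL} extends to no dimension above $20$. Moreover, for $n\ge21$ the quasi-equilibrium in \cite[Theorem 4.3]{YL} cannot in general be replaced by an equilibrium, however the leader is chosen.

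The dimension $20$ belongs to a more complete picture. Put
\begin{equation}\label{exponents}
p_0=\max\Big\{2,\frac n{10}\Big\},\qquad p_1=\max\Big\{2,\frac{n+4}{14}\Big\},\qquad p_2=\max\Big\{2,\frac{n+4}{10}\Big\}.
\end{equation}
Theorem \ref{positive} shows, without (H1) and (H2), that there is exactly one Nash equilibrium if $u_0\in L^{p_0}$, $f\in L^{p_1}$, $\zeta_{i,d}\in L^{p_2}$ and the $\beta_i$ are small in terms of these norms. The examples of Theorems \ref{main} and \ref{others} show that none of these exponents can be replaced by a smaller one in $[2,\infty)$. Thus square integrability suffices for the targets exactly up to $n=16$, for the initial datum up to $n=20$, and for the leader up to $n=24$.

The mechanism is the following. To change $\partial_1u$ by an amount of order one in a parabolic cylinder of radius $r$, a follower pays about $r^{-6}$ per unit volume. Its reward, through the nonlinearity, is proportional to its adjoint state. A datum of height $r^{-10}$ and width $r$ creates an adjoint state of height $r^{-6}$, and it is small in $L^2$ exactly when $n>20$. We arrange that the two adjoint states have opposite signs somewhere, so that one follower wants $g(\partial_1u)$ large where the other wants it small. In the game obtained as $r\to0$, either follower can cancel the control of its opponent and then impose the gradient it prefers. When the two resulting inequalities are added, the quadratic costs of cancellation disappear and a contradiction remains.

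This argument is in the spirit of the absence of pure equilibria in all-pay auctions \cite{BKV}. Passing from concentrated data to a dense $G_\delta$ set is a familiar step in supercritical ill-posedness, see \cite{ST}. Generic nonexistence of equilibria also occurs, for different reasons, in the stochastic differential game of \cite{Wa}. In the positive result we use the idea of Ahmad Ali, Deckelnick and Hinze \cite{ADH} that a bound on a Lebesgue norm of the adjoint state implies global optimality.

Section 2 collects linear estimates. Section 3 proves existence and uniqueness at and above the exponents \eqref{exponents}. Section 4 analyzes the limit game and proves nonexistence below them.

\section{Preliminaries}

We write $L=\partial_t+\Delta^2$, $L^*=-\partial_t+\Delta^2$ and $Dh=(h,\nabla h)$. Controls and targets are extended by zero. The $L^s$ norm of a function over its domain is $\|\cdot\|_s$, and $\|v\|_s=\|v_1\|_s+\|v_2\|_s$ for a pair. Since $F$ is Lipschitz, \eqref{state} has a unique solution in
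\[
X=\{u\in L^2(0,T;H^2_0(\Omega)):u_t\in L^2(0,T;H^{-2}(\Omega))\},
\]
and $\|u\|_X\le C(1+\|u_0\|_2+\|f\|_2+\|v\|_2)$. By the Aubin--Lions lemma and uniqueness,
\begin{equation}\label{compact}
(u_0^m,f^m,v^m)\rightharpoonup(u_0,f,v)\text{ in }L^2\quad\Longrightarrow\quad u^m\to u\text{ in }L^2(0,T;H^1_0(\Omega)).
\end{equation}

\begin{lemma}[\cite{Ag}, {\cite[Section 3.2]{Lu}}]\label{semigroup}
For $1<s<\infty$, the operator $-\Delta^2$ with domain $W^{4,s}(\Omega)\cap W_0^{2,s}(\Omega)$ generates an analytic semigroup on $L^s(\Omega)$. Its graph norm is equivalent to the norm of $W^{4,s}(\Omega)$, and the semigroups for different $s$ are consistent.
\end{lemma}

For $c\in L^\infty(Q;\R^{n+1})$, let $\cU_c(t,t')$ be the evolution operator of $Lh+c\cdot Dh=0$ with clamped boundary conditions. Put $(S_cw)(t)=\int_0^t\cU_c(t,t')w(t')\,dt'$, and let $S_c^*$ be the adjoint of $S_c$ in $L^2(Q)$. To treat all dimensions at once, set
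\[
\nu=\max\{n,16\},\qquad N=\nu+4,\qquad \frac1{q_*}=\frac12-\frac3N .
\]
Then $1<\nu/10\le p_0$, $1<N/14\le p_1$ and $N/10=p_2$.

\begin{lemma}\label{linear}
The following estimates hold, with constants that depend on $c$ only through a bound for $\|c\|_\infty$.
\begin{enumerate}[(i)]
\item $\|S_cw\|_q+\|S_c^*w\|_q\le C\|w\|_s$ if $1<s<q<\infty$ and $1/s-1/q=4/N$.
\item $\|DS_cw\|_{q_*}\le C\|w\|_2$.
\item $\|\cU_c(\cdot,0)h_0\|_{L^{N/10}(Q)}\le C\|h_0\|_{L^{\nu/10}(\Omega)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first claim that, for $j\in\{0,1\}$, $1<s\le q<\infty$ and $0\le t'<t\le T$,
\begin{equation}\label{LpLq}
\|\cU_c(t,t')h_0\|_{W^{j,q}(\Omega)}\le C(t-t')^{-\frac j4-\frac\nu4(\frac1s-\frac1q)}\|h_0\|_s .
\end{equation}
For $c=0$ this follows from Lemma \ref{semigroup}, the Gagliardo--Nirenberg inequality, the semigroup property and $\nu\ge n$. For general $c$, iterating Duhamel's formula, whose kernel is $O((t-t')^{-1/4})$, gives the case $j=1$, $q=s$. Inserting this bound in Duhamel's formula gives \eqref{LpLq} when $\nu(1/s-1/q)<3$. The remaining cases follow by cutting $(t',t)$ into finitely many equal intervals.

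If $1/s-1/q=(4-j)/N$, the exponent in \eqref{LpLq} equals $-1+(1/s-1/q)$. The Hardy--Littlewood--Sobolev inequality in time then gives (ii) and the bound for $S_c$ in (i). The bound for $S_c^*$ follows by duality.

For (iii) we interpolate as in \cite{Gi}. Fix $q=N/10$. By \eqref{LpLq}, the sublinear map that sends $h_0$ to the function $t\mapsto\|\cU_c(t,0)h_0\|_q$ is of weak type $(s,\tilde s)$, where $1/\tilde s=\frac\nu4(1/s-1/q)$, for all $s$ near $\nu/10$. At $s=\nu/10$ we have $\tilde s=q>s$, so the Marcinkiewicz theorem gives the strong type.
\end{proof}

We also need the whole space. Let $k(\cdot,t)$ be the function on $\R^n$ with Fourier transform $e^{-t|\xi|^4}$. Then $k(x,t)=t^{-n/4}k(t^{-1/4}x,1)$, and $k(\cdot,1)$ is an even Schwartz function. Hence, for all multi-indices $\ell$ and all $m,\lambda>0$,
\begin{equation}\label{kernel}
\|\partial^\ell k(t)\|_s=Ct^{-\frac{|\ell|}4-\frac n4(1-\frac1s)},\qquad
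\int_{|x|>\lambda}|\partial^\ell k(x,t)|\,dx\le C_m t^{-\frac{|\ell|}4}\Big(\frac{t^{1/4}}\lambda\Big)^m .
\end{equation}
Moreover, in any dimension and for $1\le s\le\infty$,
\begin{equation}\label{gap}
\|k(t)*\varphi\|_s\le Ce^{-t/2}\|\varphi\|_s\qquad\text{if }\operatorname{supp}\hat\varphi\subset\{|\xi|^4\ge9/10\}.
\end{equation}
For $t\le1$ this follows from \eqref{kernel}. For $t\ge1$, multiply $e^{-t|\xi|^4}$ by a smooth function equal to $0$ for $|\xi|^4\le3/4$ and to $1$ for $|\xi|^4\ge4/5$. All Schwartz seminorms of the product are $O(e^{-t/2})$, which proves \eqref{gap}.

For functions on $\Pi=\R^n\times(0,\infty)$, define
\[
(Ew)(t)=\int_0^tk(t-s)*w(s)\,ds,\qquad (E^*w)(t)=\int_t^\infty k(s-t)*w(s)\,ds,
\]
and put $\cT=\partial_1E$, $\cT^*=-\partial_1E^*$. Thus $LEw=w$ and $L^*E^*w=w$.

In the next lemma, a zero initial or final condition means that the equation remains true in the sense of distributions after all terms are extended by zero to $t<0$ or to $t>T$, respectively. No boundary condition is imposed.

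\begin{lemma}\label{local}
Let $z,\psi_1,\psi_2\in L^2(Q_{\omega_\rho})$ satisfy
\[
Lz=e_0,\quad z(\cdot,0)=0,\qquad L^*\psi_i+\partial_1(c\psi_i)=e_i,\quad\psi_i(\cdot,T)=0\qquad\text{in }Q_{\omega_\rho},
\]
where $|c|\le A_0$ and $|e_j|\le A_0(|z|+|\psi_1|+|\psi_2|)+A$ for $j=0,1,2$ and some constants $A_0,A$. Then, almost everywhere in $Q_{\omega_{\rho/4}}$,
\[
|\psi_1|+|\psi_2|+t^{-3/4}|\partial_1z|\le C\big(A+\|z\|_2+\|\psi_1\|_2+\|\psi_2\|_2\big),
\]
with $C=C(n,\rho,T,A_0)$.
\end{lemma}

\begin{proof}
Let $A_1$ be the sum in parentheses. For $\eta\in C_c^\infty(\omega_\rho)$, Leibniz' rule gives $\Delta^2(\eta z)=\eta\Delta^2z+\sum_{|\ell|\le3}\partial^\ell(\eta_\ell z)$, with $\eta_\ell$ smooth and supported in $\operatorname{supp}\nabla\eta$. Therefore, for $0<t<T$,
\begin{align}
\eta z&=E(\eta e_0)+\sum_{|\ell|\le3}\partial^\ell E(\eta_\ell z),\label{repz}\\
\eta\psi_i&=E^*(\eta e_i+c\psi_i\partial_1\eta)-\partial_1E^*(\eta c\psi_i)+\sum_{|\ell|\le3}\partial^\ell E^*(\eta_\ell\psi_i).\nonumber
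\end{align}
By \eqref{kernel}, $\partial^\ell k\in L^s(\R^n\times(0,T))$ for $|\ell|\le3$ and $1-1/s=1/(2n+8)$. By Young's inequality, a bound $CA_1$ for $(z,\psi_1,\psi_2)$ in $L^q$ over a cylinder thus gives such a bound in $L^{\tilde q}$ over any narrower cylinder, where $1/\tilde q=1/q-1/(2n+8)$. After $n+4$ steps, the three functions are bounded by $CA_1$ in $Q_{\omega_{\rho/2}}$.

Now take $\eta$ supported in $\omega_{\rho/2}$ and equal to $1$ on $\omega_{\rho/3}$, and differentiate \eqref{repz} in $\omega_{\rho/4}$. The first term contributes at most $CA_1t^{3/4}$. The others contribute at most $CA_1t$, since each derivative of $k$ is bounded for $|x|\ge\rho/12$.
\end{proof}

\section{The subcritical and critical cases}

In this section the sets, the bounded coefficients $a$, $B$ and the function $F\in W^{2,\infty}(\R^{n+1})$ are arbitrary. Constants depend only on $\Omega$, $T$, $\|a\|_\infty$, $\|B\|_\infty$ and $\|F\|_{W^{2,\infty}}$. We put $\beta=\max\{\beta_1,\beta_2\}$.

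\subsection{Nash quasi-equilibria}

For $v\in\cH$ with state $u$, let
\[
c(v)=(a,B)-F'(Du),\qquad \varphi_i(v)=S_{c(v)}^*\big((u-\zeta_{i,d})\chi_{\cO_{i,d}}\big).
\]
The derivative of $u$ with respect to $v_i$ in a direction $w\in\cH_i$ is $S_{c(v)}w$, so that of $J_i$ is $\int_Q(\mu_iv_i+\alpha_i\varphi_i(v))w$. The quasi-equilibria are therefore the fixed points in $\cH$ of
\[
\Lambda(v)=\big(-\beta_1\varphi_1(v)\chi_{\cO_1},\,-\beta_2\varphi_2(v)\chi_{\cO_2}\big).
\]
Their existence is contained in \cite[Theorem 4.2]{YL}. We include the short proof.

\begin{proposition}\label{quasi}
There is $\beta_*>0$ such that, if $\beta\le\beta_*$, a Nash quasi-equilibrium exists for all square integrable $u_0$, $f$ and $\zeta_{i,d}$.
\end{proposition}

\begin{proof}
Energy estimates give $\|\Lambda(v)\|_2\le C\beta(1+\|u_0\|_2+\|f\|_2+\sum_i\|\zeta_{i,d}\|_2+\|v\|_2)$. Hence $\Lambda$ maps a closed ball into itself if $C\beta\le1/2$. Let $v^m\rightharpoonup v$. By \eqref{compact}, $c(v^m)\to c(v)$ boundedly and in measure, so $S_{c(v^m)}w\to S_{c(v)}w$ in $L^2(Q)$ for every $w\in L^2(Q)$. It follows that $\Lambda(v^m)\rightharpoonup\Lambda(v)$. The ball is compact and metrizable in the weak topology, and the Schauder--Tychonoff theorem applies.
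\end{proof}

\subsection{Existence and uniqueness of the Nash equilibrium}

\begin{theorem}\label{positive}
Let $n\ge2$ and let $p_0,p_1,p_2$ be given by \eqref{exponents}. There is $C_0>0$ with the following property. If
\[
\cN:=1+\|u_0\|_{p_0}+\|f\|_{p_1}+\sum_{i=1}^2\|\zeta_{i,d}\|_{p_2}<\infty
\qquad\text{and}\qquad\min_{i=1,2}\frac{\mu_i}{\alpha_i}\ge C_0\cN,
\]
then there is exactly one Nash quasi-equilibrium, and it is a Nash equilibrium. In particular, for $n\le20$ this applies to all $u_0\in L^2(\Omega)$, all $f\in L^2(Q_\cO)$ and all bounded targets, once both ratios $\mu_i/\alpha_i$ are large enough.
\end{theorem}

\begin{proof}
\textbf{Step 1: an invariant set.} With $c_0=(a,B)$ we have
\begin{equation}\label{duhamel}
u=\cU_{c_0}(\cdot,0)u_0+S_{c_0}\big(F(Du)+f\big)+S_{c_0}(v_1+v_2).
\end{equation}
By Lemma \ref{linear}, the first two terms have norm at most $C\cN$ in $L^{N/10}(Q)$. Two more applications of Lemma \ref{linear}(i) give
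\begin{equation}\label{adjoint}
\|\varphi_i(v)\|_{N/6}\le C\big(\cN+\|v\|_{N/14}\big).
\end{equation}
If $C_0$ is large, it follows that $\|\Lambda(v)\|_{N/14}\le\frac12(\cN+\|v\|_{N/14})$. Hence $\Lambda$ preserves the closed subset $\mathcal B=\{v\in\cH:\|v\|_{N/14}\le\cN\}$ of $\cH$, and every fixed point that belongs to $L^{N/14}$ lies in $\mathcal B$.

In fact every fixed point belongs to $L^{N/14}$. Suppose that $v=\Lambda(v)\in L^s$ with $2\le s<N/14$. Then \eqref{duhamel} gives $u\in L^{s_1}$ with $1/s_1=1/s-4/N$, and so $v\in L^{s_2}$ with $1/s_2=1/s-8/N$. Finitely many such steps suffice.

\textbf{Step 2: contraction.} Let $v,\tilde v\in\cH$ have states $u,\tilde u$. The difference $u-\tilde u$ solves a linear equation with uniformly bounded coefficients, so Lemma \ref{linear}(ii) gives
\begin{equation}\label{lipschitz}
\|D(u-\tilde u)\|_{q_*}\le C\|v-\tilde v\|_2 .
\end{equation}
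Let $w\in L^2(Q)$ and $h=S_{c(v)}w$. Then $h=S_{c(\tilde v)}\big(w+(F'(Du)-F'(D\tilde u))\cdot Dh\big)$, and therefore
\[
\int_Q\big(\varphi_i(v)-\varphi_i(\tilde v)\big)w=\int_{Q_{\cO_{i,d}}}(u-\tilde u)h+\int_Q\varphi_i(\tilde v)\big(F'(Du)-F'(D\tilde u)\big)\cdot Dh .
\]
Suppose that $v,\tilde v\in\mathcal B$. Since $6/N+2/q_*=1$, H\"older's inequality, \eqref{adjoint}, \eqref{lipschitz} and Lemma \ref{linear}(ii) bound the right side by $C\cN\|v-\tilde v\|_2\|w\|_2$. Thus $\Lambda$ has Lipschitz constant at most $C\beta\cN\le C/C_0$ on $\mathcal B$. For $C_0$ large, it has exactly one fixed point $v$.

\textbf{Step 3: global optimality.} Replace $v_i$ by $v_i+w$, with $w\in\cH_i$ arbitrary, and call the new state $u+h$. Then $h=S_{c(v)}(w+e)$, where
\[
e=F(Du+Dh)-F(Du)-F'(Du)\cdot Dh,\qquad |e|\le C|Dh|^2 .
\]
Since $\mu_iv_i+\alpha_i\varphi_i(v)=0$ in $Q_{\cO_i}$, the increment of $J_i$ is exactly
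\[
\frac{\mu_i}2\|w\|_2^2+\frac{\alpha_i}2\int_{Q_{\cO_{i,d}}}h^2+\alpha_i\int_Q\varphi_i(v)\,e .
\]
By \eqref{adjoint} and \eqref{lipschitz}, this is at least $(\mu_i/2-C\alpha_i\cN)\|w\|_2^2\ge\frac{\mu_i}4\|w\|_2^2$ for $C_0$ large.
\end{proof}

\begin{remark}
For $n\le20$, the equivalence of the two notions is the assertion of \cite[Theorem 4.4]{YL}. The argument there is carried out for $n<20$ and bounds the second derivative of $J_i$ at the quasi-equilibrium. We have given a separate proof because a sharp threshold requires the endpoint $n=20$ and deviations of arbitrary size.
\end{remark}

\section{The supercritical case}

From now on we assume (H1) and (H2). The latter remains true when $\rho$ is decreased. Let $\chi_1$ be the characteristic function of $\{x_n>0\}$, and let $\chi_2$ be that of $\{x_n<0\}$ or of $\R^n$, so that $\chi_{\cO_{i,d}}=\chi_i$ in $\omega_\rho$.

The rescaled variables will be $y=(y_1,y')=x/r$ and $\tau=t/r^4$. Let $Y$ be the Banach space of functions $w$ with $e^{\tau/2}w\in L^\infty(\Pi)$. Let $Y_1$ consist of those $w\in Y$ for which
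\[
\int_{\R^{n-1}}\operatorname*{ess\,sup}_{y_1}|w(y_1,y',\tau)|\,dy'\le Ce^{-\tau/2}\qquad\text{for some $C$ and almost all }\tau.
\]
By \eqref{kernel}, the operators $E^*$ and $\cT^*$ are bounded on $Y$, map $Y_1$ into itself, and take their values in the continuous functions. The operator $E$ is bounded from $Y$ to $L^\infty(\Pi)$.

\subsection{A profile on which the followers disagree}

Fix a real function $\kappa\in C^\infty([0,\infty))$ equal to $1$ on $[1,\infty)$. For Theorem \ref{main} only $\kappa\equiv1$ is needed. Let $U^0=U^0(y')$ be a real Schwartz function on $\R^{n-1}$ whose Fourier transform is supported in $\{|\xi'|^4\ge9/10\}$. We regard it as a function on $\R^n$ and set
\begin{equation}\label{profile}
U(\cdot,\tau)=\kappa(\tau)\,k(\tau)*U^0,\qquad \Psi_i=-E^*(\chi_iU).
\end{equation}
These functions do not depend on $y_1$. They belong to $Y_1$, by \eqref{gap} in dimension $n-1$.

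\begin{lemma}\label{sign}
One can choose $U^0$ so that $\Psi_1\Psi_2<0$ on a nonempty open set.
\end{lemma}

\begin{proof}
Take a real function $\vartheta$ with $\hat\vartheta\in C_c^\infty(\R^{n-1})$ and $\vartheta(0)=1$. For small $\varepsilon>0$, the function $U^0(y')=(\sin y_n-\cos y_n)\vartheta(\varepsilon y')$ is admissible. As $\varepsilon\to0$, $k(\tau)*U^0$ converges pointwise to $e^{-\tau}(\sin y_n-\cos y_n)$, and it is bounded by $Ce^{-\tau/2}$ uniformly in $\varepsilon$. By dominated convergence,
\[
\Psi_i(0,1)\longrightarrow-\frac1e\int_\R G(y_n)\,\chi_i\,(\sin y_n-\cos y_n)\,dy_n ,
\]
where $G(y_n)$ is the integral of $e^{-\tau}k(y,\tau)$ with respect to $\tau>0$ and $y_1,\dots,y_{n-1}$. That is,
\[
G(s)=\frac1{2\pi}\int_\R\frac{\cos(s\xi)}{1+\xi^4}\,d\xi=\frac12e^{-|s|/\sqrt2}\sin\Big(\frac{|s|}{\sqrt2}+\frac\pi4\Big).
\]
One computes $\int_0^\infty G(s)\sin s\,ds=\sqrt2/4$ and $\int_0^\infty G(s)\cos s\,ds=1/4$. The integral in the limit is thus $(\sqrt2-1)/4>0$ for $i=1$. For $i=2$ it is $-(\sqrt2+1)/4$ or $-1/2$, according to the choice of $\chi_2$. It remains to fix $\varepsilon$ small and to use the continuity of $\Psi_i$.
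\end{proof}

We keep this $U^0$ for the rest of the paper.

\subsection{The limit game}

Put $\cR(P,q)=g(P+q)-g(P)-g'(P)q$. In the next proposition, $P$ stands for the limit of $\partial_1u$. Condition \eqref{lim1} will come from the optimality system and \eqref{lim2} from the Nash inequalities.

\begin{proposition}\label{limitgame}
For every $M\ge1$ there is $K>0$ with the following property. If $\beta_1,\beta_2\in[1/M,M]$ and $V_i=K\beta_i\Psi_i$, then no measurable function $P:\Pi\to\R$ satisfies both
\begin{equation}\label{lim1}
P=\cT(W_1+W_2),\qquad\text{where }W_i=\cT^*\big(g'(P)V_i\big),
\end{equation}
and
\begin{equation}\label{lim2}
\int_\Pi V_i\,\cR(P,\partial_1H)\le\frac12\int_\Pi|LH|^2\qquad\text{for all }H\in C_c^\infty(\Pi),\ i=1,2.
\end{equation}
\end{proposition}

\begin{proof}
We assume that $P$ exists and bound $K$ from above. Adding a constant to $g$ changes neither condition, so we may suppose that $\sup g=-\inf g=\gamma>0$. Note that $W_i\in Y_1$. For a positive integer $R$ write
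\[
\av{\Phi}=\frac1{2R}\int_{\Pi\cap\{|y_1|<R\}}\Phi .
\]
For a function independent of $y_1$, the symbol $\|\cdot\|_1$ denotes its norm in $L^1(\R^{n-1}\times(0,\infty))$.

\textbf{Step 1: square integrable deviations.} The functions $LH$ with $H\in C_c^\infty(\Pi)$ are dense in $L^2(\Pi)$. Indeed, a function $w$ orthogonal to them solves $L^*w=0$. Its Fourier transform in $y$ then has the form $w_0(\xi)e^{\tau|\xi|^4}$, which is square integrable only if $w_0=0$.

Next, we have $\partial_1H=\cT(LH)$, $\|(\cT w)(\tau)\|_{L^2(\R^n)}\le C\tau^{1/4}\|w\|_{L^2(\Pi)}$ and
\[
|\cR(P,q)-\cR(P,\tilde q)|\le C(|q|+|\tilde q|)|q-\tilde q| .
\]
Since $V_i\in Y$, inequality \eqref{lim2} extends by continuity to $\int_\Pi V_i\cR(P,\cT w)\le\frac12\int_\Pi w^2$ for all $w\in L^2(\Pi)$. If also $w\in L^1(\Pi)$, Fubini's theorem gives $\int_\Pi V_ig'(P)\cT w=\int_\Pi W_iw$. Hence
\begin{equation}\label{nashL2}
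\int_\Pi V_i\big[g(P+\cT w)-g(P)\big]\le\frac12\int_\Pi\big[(W_i+w)^2-W_i^2\big]\qquad\text{for }w\in L^1(\Pi)\cap L^2(\Pi).
\end{equation}

\textbf{Step 2: averaging in $y_1$.} Let $w\in Y_1$, and let $I_R(y_1)$ be the characteristic function of $(-R,R)$. Since $\int_\R|I_R(y_1-z_1)-I_R(y_1)|\,dy_1\le2|z_1|$, we have
\[
\int_\R\sup_{y'}\big|\cT(I_Rw)-I_R\cT w\big|(y,\tau)\,dy_1\le2\|w\|_\infty\int_0^\tau\!\!\int_{\R^n}|z_1\partial_1k(z,s)|\,dz\,ds=C\tau\|w\|_\infty .
\]
The function $g$ is Lipschitz and $\|\tau V_i\|_1<\infty$. Applying \eqref{nashL2} to $I_Rw$ and dividing by $2R$, we obtain
\begin{equation}\label{nashav}
\av{V_ig(P+\cT w)}-\av{V_ig(P)}\le\frac12\av{(W_i+w)^2}-\frac12\av{W_i^2}+o(1)
\end{equation}
as $R\to\infty$. The choice $w=-W_i$ gives
\begin{equation}\label{energy}
\limsup_{R\to\infty}\av{W_i^2}\le4\gamma\|V_i\|_1\le4\gamma KM\|\Psi_i\|_1 .
\end{equation}

\textbf{Step 3: the preferred gradients.} By Lemma \ref{sign},
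\[
d:=\int_{\{\Psi_1\Psi_2<0\}}\min\{|\Psi_1|,|\Psi_2|\}\,dy'd\tau>0 .
\]
Given $\varepsilon\in(0,1)$, choose $s_\pm\in\R$ with $\pm g(s_\pm)\ge\gamma-\varepsilon$. Choose compact subsets of the open sets $\{\pm\Psi_i>0\}\subset\R^{n-1}\times(0,\infty)$ that together carry all but $\varepsilon$ of the integral of $|\Psi_i|$. Let $q_i\in C_c^\infty(\R^{n-1}\times(0,\infty))$ be equal to $s_\pm$ on these two subsets. Let $\varpi$ be smooth and $1$-periodic, with $\varpi'=1$ on $[0,1-\varepsilon]$, and put $H_i=\varpi(y_1)q_i(y',\tau)$.

The number $\av{\Psi_ig(\partial_1H_i)}$ does not depend on the integer $R$, and it tends to $\gamma\|\Psi_i\|_1$ as $\varepsilon\to0$. We fix $\varepsilon$ so that
\begin{equation}\label{preferred}
\av{\Psi_ig(\partial_1H_i)}\ge\gamma\|\Psi_i\|_1-\frac{\gamma d}{2M^2},\qquad i=1,2.
\end{equation}
Then $LH_i\in Y_1$ and $\cT(LH_i)=\partial_1H_i$. The functions $H_i$ do not depend on $K$, $\beta_1$, $\beta_2$ or $P$.

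\textbf{Step 4: each follower cancels the other.} In \eqref{nashav} take $w=LH_i-W_1-W_2$. By \eqref{lim1}, $P+\cT w=\partial_1H_i$, and so
\[
\av{V_ig(\partial_1H_i)}-\av{V_ig(P)}\le\frac12\av{(LH_i-W_{3-i})^2}-\frac12\av{W_i^2}+o(1).
\]
Add these inequalities for $i=1,2$. On the right, the terms $\av{W_1^2}$ and $\av{W_2^2}$ cancel. By \eqref{energy} and the Cauchy--Schwarz inequality, what remains satisfies
\[
\sum_{i=1}^2\Big(\frac12\av{|LH_i|^2}-\av{W_{3-i}\,LH_i}\Big)\le C_M(1+\sqrt K)+o(1),
\]
where $C_M$ is independent of $K$, $\beta_1$, $\beta_2$ and $P$. By \eqref{preferred}, the sum of the left sides is at least
\[
\gamma\big(\|V_1\|_1+\|V_2\|_1-\|V_1+V_2\|_1\big)-\frac{\gamma dK}M\ge\frac{\gamma dK}M .
\]
Here we used that $|V_1|+|V_2|-|V_1+V_2|=2\min\{|V_1|,|V_2|\}$ where $V_1V_2<0$. Letting $R\to\infty$, we find $\gamma dK/M\le C_M(1+\sqrt K)$, which fails for large $K$.
\end{proof}

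\subsection{Concentrating data}

We use a quantitative form of local optimality.

\begin{definition}
Let $M\ge1$. A pair $v\in\cH$ with state $u$ is an \emph{$M$-equilibrium} if $\|v\|_2\le M$ and, for $i=1,2$, one has $\beta_i\in[1/M,M]$ and
\begin{equation}\label{Meq}
\int_Q\Big(v_iw+\frac12w^2\Big)+\beta_i\int_{Q_{\cO_{i,d}}}\Big((u-\zeta_{i,d})h+\frac12h^2\Big)\ge0
\end{equation}
for all $w\in\cH_i$ with $\|w\|_2\le1/M$. Here $u+h$ is the state obtained when $v_i$ is replaced by $v_i+w$.
\end{definition}

The left side of \eqref{Meq} is the increment of $J_i/\mu_i$. Every local Nash equilibrium is thus an $M$-equilibrium for all large $M$.

Fix $M$, the constant $K$ of Proposition \ref{limitgame}, a number $\delta\in(0,1)$ and a real function $\theta\in C_c^\infty(\R)$ equal to $1$ on $[-1,1]$. For $0<r<1$ define
\[
U_r^0(y)=\theta(r^\delta y_1)U^0(y'),\qquad U_r(\cdot,\tau)=\kappa(\tau)\,k(\tau)*U^0_r,\qquad
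b_r(x,t)=Kr^{-10}U_r\Big(\frac xr,\frac t{r^4}\Big).
\]
Estimate \eqref{gap} applies to $U_r^0$, and $LU_r=\kappa'(\tau)\,k(\tau)*U_r^0$. Therefore $U_r$ is bounded in $Y$ and, for $1\le p<\infty$,
\begin{equation}\label{sizes}
\|b_r(\cdot,0)\|_{L^p(\R^n)}\le Cr^{\frac{n-\delta}p-10},\quad
\|Lb_r\|_{L^p(\Pi)}\le Cr^{\frac{n+4-\delta}p-14},\quad
\|b_r\|_{L^p(\Pi)}\le Cr^{\frac{n+4-\delta}p-10}.
\end{equation}
In the next proposition, $b_r$ is inserted in the state if $\sigma=1$ and in the targets if $\sigma=0$.

\begin{proposition}\label{concentration}
Let $n\ge17$ and $\sigma\in\{0,1\}$. Consider data $(u_0,f,\zeta_{1,d},\zeta_{2,d})$ and weights depending on $r$, such that $\|u_0\|_2+\|f\|_2$ stays bounded as $r\to0$ and
\begin{equation}\label{data}
\begin{gathered}
u_0=\sigma b_r(\cdot,0)\ \text{ in }\omega_\rho,\qquad f\chi_\cO=\sigma Lb_r\ \text{ in }Q_{\omega_\rho},\\
|\zeta_{i,d}+(1-\sigma)b_r|\le M\ \text{ in }Q_{\omega_\rho\cap\cO_{i,d}},\quad i=1,2.
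\end{gathered}
\end{equation}
Then there is no $M$-equilibrium when $r$ is small enough.
\end{proposition}

\begin{proof}
Suppose that $M$-equilibria $v$, with states $u$, exist along a sequence $r\to0$. We omit the index $r$ on these objects and on the weights. Constants are independent of $r$, and $O(r^\infty)$ means $O(r^m)$ for every $m$.

\textbf{Step 1: local optimality conditions.} Let $c=g'(\partial_1u)$ in $Q_{\omega_\rho}$ and $c=0$ elsewhere in $\Pi$. Let $h\in C_c^\infty(\omega_\rho\times(0,\infty))$, restricted to $t<T$. Since $\omega_\rho\subset\cO_1\cap\cO_2$, either follower can produce the state $u+h$, by adding
\begin{equation}\label{deviation}
w=Lh-\big[g(\partial_1u+\partial_1h)-g(\partial_1u)\big]=Lh-c\,\partial_1h-\cR(\partial_1u,\partial_1h)
\end{equation}
to its control. Replace $h$ by $\varepsilon h$ in \eqref{Meq}, divide by $\varepsilon$ and let $\varepsilon\to0^\pm$. This gives
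\[
\int_Qv_i(Lh-c\,\partial_1h)+\beta_i\int_Q\chi_i(u-\zeta_{i,d})h=0 .
\]
In the sense of Lemma \ref{local}, this says that
\begin{equation}\label{first}
L^*v_i+\partial_1(cv_i)=-\beta_i\chi_i(u-\zeta_{i,d})\ \text{ in }Q_{\omega_\rho},\qquad v_i(\cdot,T)=0 .
\end{equation}
Subtracting the same identity from \eqref{Meq}, we find
\begin{equation}\label{second}
\int_Qv_i\,\cR(\partial_1u,\partial_1h)\le\frac12\|w\|_2^2+\frac M2\|h\|_2^2\qquad\text{whenever }\|w\|_2\le1/M .
\end{equation}

\textbf{Step 2: the singular part.} Put $c_r(y,\tau)=c(ry,r^4\tau)$ and
\[
V_{i,r}=-K\beta_iE^*\big(\chi_iU_r\chi_{\{\tau<T/r^4\}}\big).
\]
For small $r$, a Neumann series in $Y$ solves the equation
\[
\hat V_{i,r}=V_{i,r}+r^3W_{i,r},\qquad\text{where }W_{i,r}=\cT^*(c_r\hat V_{i,r}).
\]
The functions $V_{i,r}$, $\hat V_{i,r}$ and $W_{i,r}$ are bounded in $Y$ and vanish for $\tau>T/r^4$. In the original variables, let
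\[
\hat v_i(x,t)=r^{-6}\hat V_{i,r}(y,\tau),\qquad \hat z(x,t)=r^{-2}E(\hat V_{1,r}+\hat V_{2,r})(y,\tau).
\]
Then $|\hat z|\le Cr^{-2}$ and, for $0<t<T$,
\[
L\hat z=\hat v_1+\hat v_2,\quad\hat z(\cdot,0)=0,\qquad L^*\hat v_i+\partial_1(c\hat v_i)=-\beta_i\chi_ib_r,\quad\hat v_i(\cdot,T)=0 .
\]
Set $z=u-\sigma b_r-\hat z$ and $\psi_i=v_i-\hat v_i$. By \eqref{state}, \eqref{data} and \eqref{first}, in $Q_{\omega_\rho}$ we have
\begin{align*}
Lz&=g(\partial_1u)+\psi_1+\psi_2,& z(\cdot,0)&=0,\\
L^*\psi_i+\partial_1(c\psi_i)&=-\beta_i\chi_i\big(z+\hat z-\zeta_{i,d}-(1-\sigma)b_r\big),&\psi_i(\cdot,T)&=0 .
\end{align*}
This is the system of Lemma \ref{local}, with $A=Cr^{-2}$ and with $A_0$ independent of $r$.

We now estimate the norms in $L^2(Q_{\omega_\rho})$. Those of $u$ and $v_i$ are bounded. The function $b_r$ is bounded in $L^2(\Pi)$, by \eqref{sizes} and $n\ge17$. The function $\hat v_i$ is the sum of $-\beta_iE^*(\chi_ib_r\chi_{\{t<T\}})$, whose norm is at most $C\|b_r\|_{L^2(\Pi)}$, and of a function bounded by $Cr^{-3}e^{-t/(2r^4)}$, whose norm is at most $Cr^{-1}$. Hence the norms of $z$ and $\psi_i$ are $O(r^{-2})$, and Lemma \ref{local} gives
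\[
|\psi_i|\le Cr^{-2},\qquad|\partial_1z|\le Cr^{-2}t^{3/4}=Cr\tau^{3/4}\qquad\text{in }Q_{\omega_{\rho/4}}.
\]
Let $P_r(y,\tau)=(\partial_1u)(ry,r^4\tau)$. On every bounded subset of $\Pi$ we have shown that
\begin{align}
r^6v_i(ry,r^4\tau)&=V_{i,r}+O(r^3),\label{expv}\\
P_r&=\sigma Kr^{-11}\partial_1U_r+r^{-3}\cT(V_{1,r}+V_{2,r})+\cT(W_{1,r}+W_{2,r})+O(r).\label{expP}
\end{align}

\textbf{Step 3: the first two terms of \eqref{expP} tend to zero.} Let $\lambda=r^{-\delta}$. The difference $U_r^0-U^0$ is uniformly bounded and vanishes for $|y_1|\le\lambda$. For $\tau\le\lambda$ we have $\tau^{1/4}/\lambda\le\lambda^{-3/4}$. Since $\partial_1U=0$, the tail estimate in \eqref{kernel} yields
\begin{equation}\label{flat}
|U_r-U|+|\partial_1U_r|=O(r^\infty)\qquad\text{uniformly for }|y_1|\le\lambda/2,\ \tau\le\lambda .
\end{equation}
For small $r$ we have $\lambda<T/r^4$. Consider the integral defining $V_{i,r}-K\beta_i\Psi_i$ at a point with $|y_1|\le\lambda/4$. The times larger than $\lambda$ contribute $O(e^{-\lambda/2})$. The region in \eqref{flat} contributes $O(r^\infty)$. The rest lies at spatial distance at least $\lambda/4$ and time distance at most $\lambda$, so it contributes $O(r^\infty)$ by \eqref{kernel}. Thus
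\begin{equation}\label{flatV}
V_{i,r}-K\beta_i\Psi_i=O(r^\infty)\qquad\text{uniformly for }|y_1|\le\lambda/4 .
\end{equation}
This difference is uniformly bounded on $\Pi$, and $\cT\Psi_i=0$ because $\Psi_i$ does not depend on $y_1$. One more use of \eqref{kernel} gives $\cT V_{i,r}=O(r^\infty)$ on bounded sets. Hence \eqref{expP} reduces to
\begin{equation}\label{reduced}
P_r=\cT(W_{1,r}+W_{2,r})+O(r)\qquad\text{on bounded subsets of }\Pi .
\end{equation}

\textbf{Step 4: passage to the limit.} Along a subsequence, $\beta_i\to\beta_i^\infty\in[1/M,M]$ and $c_r\to c_\infty$ weakly-$*$ in $L^\infty(\Pi)$. Put $V_i=K\beta_i^\infty\Psi_i$. By \eqref{flatV}, $\hat V_{i,r}\to V_i$ pointwise, and this sequence is bounded in $Y$. For fixed $(y,\tau)$, the function $(\tilde y,s)\mapsto e^{-s/2}\partial_1k(y-\tilde y,s-\tau)$ is integrable over $\{s>\tau\}$. Consequently
\[
W_{i,r}\to W_i:=\cT^*(c_\infty V_i)\qquad\text{pointwise and boundedly.}
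\]
By \eqref{reduced} and dominated convergence, $P_r\to P:=\cT(W_1+W_2)$ almost everywhere. Since $g'$ is bounded and continuous, $c_\infty=g'(P)$. This proves \eqref{lim1}.

Finally, let $H\in C_c^\infty(\Pi)$ and $h(x,t)=rH(x/r,t/r^4)$. For small $r$, the support of $h$ lies in $Q_{\omega_\rho}$. The control \eqref{deviation} vanishes outside this support and equals $r^{-3}(LH)(y,\tau)+O(1)$ on it. Hence
\[
\|w\|_2^2=r^{n-2}\Big(\int_\Pi|LH|^2+O(r^3)\Big)\to0,\qquad\|h\|_2^2=O(r^{n+6}).
\]
So \eqref{second} applies. After division by $r^{n-2}$, it reads
\[
\int_\Pi r^6v_i(ry,r^4\tau)\,\cR(P_r,\partial_1H)\,dy\,d\tau\le\frac12\int_\Pi|LH|^2+O(r^3).
\]
By \eqref{expv}, \eqref{flatV} and dominated convergence, we obtain \eqref{lim2}. This contradicts Proposition \ref{limitgame}.
\end{proof}

\subsection{Generic nonexistence of Nash equilibria}

\begin{lemma}\label{closed}
Let $v^m$ be an $M$-equilibrium for data $(u_0^m,f^m,\zeta_{1,d}^m,\zeta_{2,d}^m)$ and ratios $\beta_i^m$. If the data and $v^m$ converge weakly in $L^2$ and the ratios converge, then the limit of $v^m$ is an $M$-equilibrium for the limit data and ratios.
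\end{lemma}

\begin{proof}
The bounds on $v^m$ and $\beta_i^m$ pass to the limit. Fix $w$ in \eqref{Meq}. By \eqref{compact}, both $u^m$ and $u^m+h^m$ converge strongly in $L^2(Q)$ to the corresponding limit states. The weakly convergent quantities $v_i^m$ and $\zeta^m_{i,d}$ enter \eqref{Meq} linearly, so the inequality is preserved.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $n\ge21$ and $2\le p<n/10$; in particular, $p=2$ is allowed. Assume \textup{(H1)}, \textup{(H2)} and $\cO\cap\omega_\rho=\emptyset$. There is a dense $G_\delta$ set $\mathcal G\subset L^p(\Omega)$ with the following property. If $u_0\in\mathcal G$, then for every leader $f\in L^2(Q_\cO)$, all targets $\zeta_{i,d}\in L^\infty(Q_{\cO_{i,d}})$ and all weights $\alpha_i,\mu_i>0$, the game \eqref{state}--\eqref{cost} has no local Nash equilibrium.
\end{theorem}

\begin{proof}
For a positive integer $M$, let $\mathcal F_M$ be the set of $u_0\in L^p(\Omega)$ that admit an $M$-equilibrium for some weights, some leader with $\|f\|_2\le M$ and some targets with $\|\zeta_{i,d}\|_\infty\le M$. By weak compactness and Lemma \ref{closed}, $\mathcal F_M$ is closed.

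Suppose that $\mathcal F_M$ has nonempty interior. Functions vanishing near the origin are dense in $L^p(\Omega)$. After decreasing $\rho$, we thus find an interior point $u_*$ of $\mathcal F_M$ that vanishes in $\omega_\rho$. Take $\kappa\equiv1$, so that $Lb_r=0$, and take $0<\delta<\min\{1,n-10p\}$. By \eqref{sizes}, the datum $u_*+b_r(\cdot,0)|_\Omega$ tends to $u_*$ in $L^p(\Omega)$. It therefore belongs to $\mathcal F_M$ for all small $r$. With the associated leaders and targets, it satisfies the hypotheses of Proposition \ref{concentration} for $\sigma=1$, since $f\chi_\cO=0$ in $Q_{\omega_\rho}$. This is a contradiction.

By Baire's theorem, $\mathcal G=L^p(\Omega)\setminus\bigcup_M\mathcal F_M$ is a dense $G_\delta$ set. A datum that admits a local Nash equilibrium, for some leader, bounded targets and weights, belongs to some $\mathcal F_M$.
\end{proof}

The same construction shows that $p_1$ and $p_2$ cannot be lowered either.

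\begin{theorem}\label{others}
Assume \textup{(H1)} and \textup{(H2)}, and let $u_0=0$.
\begin{enumerate}[(i)]
\item Let $n\ge25$, $2\le p<(n+4)/14$ and $\omega_\rho\subset\cO$. For $f$ in a dense $G_\delta$ subset of $L^p(Q_\cO)$, there is no local Nash equilibrium for any bounded targets and any weights.
\item Let $n\ge17$, $2\le p<(n+4)/10$ and $f=0$. For $(\zeta_{1,d},\zeta_{2,d})$ in a dense $G_\delta$ subset of $L^p(Q_{\cO_{1,d}})\times L^p(Q_{\cO_{2,d}})$, there is no local Nash equilibrium for any weights.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (i), let $\mathcal F_M$ be the set of leaders that admit an $M$-equilibrium for some weights and some targets bounded by $M$. In case (ii), let it be the set of pairs of targets that admit an $M$-equilibrium for some weights. These sets are closed by Lemma \ref{closed}, and it suffices to show that they have empty interior. Otherwise, after decreasing $\rho$, there is an interior point $f_*$, respectively $(\zeta_{1*},\zeta_{2*})$, that vanishes in $Q_{\omega_\rho}$.

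In case (i), choose $\kappa$ with $\kappa(0)=0$, so that $b_r(\cdot,0)=0$. Take $\sigma=1$, $\delta<\min\{1,n+4-14p\}$ and the leader $f_*+Lb_r|_{Q_\cO}$. In case (ii), take $\kappa\equiv1$, $\sigma=0$, $\delta<\min\{1,n+4-10p\}$ and the targets $\zeta_{i*}-b_r|_{Q_{\cO_{i,d}}}$. In both cases \eqref{sizes} shows that the perturbed point lies in $\mathcal F_M$ for all small $r$, and \eqref{data} holds. This contradicts Proposition \ref{concentration}.
\end{proof}

\begin{remark}
The assumptions of Theorem \ref{main} are compatible with those of the controllability theorem \cite[Theorem 4.3]{YL}. Let $\Omega$ be a ball containing $[-3,3]^n$, let $\cO$ be the open unit ball centered at $(2,0,\dots,0)$, and let
\[
\cO_1=\cO_2=\omega_1,\qquad\cO_{1,d}=(-3,3)^{n-1}\times(0,3),\qquad\cO_{2,d}=(-3,3)^{n-1}\times(-3,0).
\]
Take $a=0$, $B=0$, $F=\sin(\partial_1u)$, zero targets and the zero trajectory. The sets $\cO_{i,d}\cap\cO$ are nonempty and distinct, and the weighted condition of \cite{YL} on the targets holds trivially. Let $n\ge21$, $\beta_1,\beta_2\le\beta_*$ and $u_0\in\mathcal G$; the norm $\|u_0\|_2$ may be as small as we wish. By Proposition \ref{quasi} and Theorem \ref{main}, every leader has a quasi-equilibrium, and no leader has an equilibrium.
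\end{remark}

\begin{remark}
Some conflict between the followers is necessary for nonexistence. Suppose that $\cO_{1,d}=\cO_{2,d}$ and $\zeta_{1,d}=\zeta_{2,d}$. Then the game has the weighted potential, in the sense of \cite{MS},
\[
\frac12\int_{Q_{\cO_{1,d}}}|u-\zeta_{1,d}|^2+\sum_{i=1}^2\frac1{2\beta_i}\|v_i\|_2^2 .
\]
By \eqref{compact} this functional has a minimizer, which is a Nash equilibrium in every dimension. Our examples also use the overlap of $\cO_1$ and $\cO_2$, the flat interface in (H2) and the dependence of $F$ on the gradient. We do not determine the critical dimension when the followers act on disjoint regions, or when $F$ depends on $u$ alone.
\end{remark}

\end{document}
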